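\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{On Azuma-type inequalities in finite dimensions:\\
the square-root law for type $2$ fails for every type $1<p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real normed space $X$ and $1<p\le2$, let $A_p(X)$ be the best constant in the Azuma-type inequality of order $p$ for $X$-valued martingales. The type $p$ constant $T_p(X)$ plays the same role for independent sums. We estimate the supremum $\Gamma_p(d)$ of $(A_p(X)/T_p(X))^{p/(p-1)}$ over all spaces of dimension at most $d$. Our main result is that, for $1<p<2$ and $\alpha=\frac1p-\frac12$, it lies between $d^{1/2+\alpha/20}$ and $d^{1/2+\alpha}$, up to factors depending on $p$. The lower bound comes from a dimension reduction for martingales which averages over a linear code. No construction inside spaces of bounded type $2$ constant can give it, since we prove that these obey a bound of order $\sqrt d$. We also show that $\Gamma_2(d)$ has the exact order $\sqrt{d/\log d}$. The exact exponent for $p<2$ is left open.
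\end{abstract}

\section{Introduction}

On the real line, martingales with bounded increments satisfy the same exponential bound as sums of independent variables. Hoeffding \cite{Ho} proved the bound for independent sums and Azuma \cite{Az} for martingales. The usual supermartingale argument gives it in the following form.

\begin{thm}[Hoeffding--Azuma]\label{HA}
Let $(m_j)$ be a real martingale with $m_0=0$ and $|m_j-m_{j-1}|\le w_j$, where $(w_j)$ is predictable and $\sum_jw_j^2\le1$. Then $\Pb\{\sup_jm_j\ge r\}\le e^{-r^2/2}$ for $r\ge0$.
\end{thm}

In a Banach space $X$ the two cases separate. Fix $1<p\le2$ and write $p'=p/(p-1)$ and $f^*=\sup_j\|f_j-f_0\|$. Let $A_p(X)$ be the least $A$ such that
\begin{equation}\label{azuma}
\Pb\{f^*\ge r\}\le2\exp\{-(r/A)^p\},\qquad r\ge0,
\end{equation}
whenever $f$ is an $X$-valued martingale with $\|f_j-f_{j-1}\|\le w_j$, where $(w_j)$ is predictable and $\sum_jw_j^p\le1$. Thus $A_p(X)^p$ is the Azuma type constant of Luo \cite{Luo}. Building on work of Pisier \cite{Pis}, Pinelis \cite{Pin} and Naor \cite{Na}, Luo obtained the following characterization.

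\begin{thm}[\cite{Luo}]
$A_p(X)<\infty$ if and only if $X$ has an equivalent $p$-uniformly smooth norm.
\end{thm}

Suppose that \eqref{azuma} is required only for independent increments and constant $w_j$. By symmetrization and the bounded differences inequality, the best constant is then universally equivalent to the type $p$ constant $T_p(X)$. This is the least $T$ such that $\E\|\sum_i\eps_ix_i\|^p\le T^p\sum_i\|x_i\|^p$ for all finite sequences in $X$, the $\eps_i$ being independent random signs.

Most applications, to random matrices or to online optimization \cite{SST,GSJ} for instance, take place in finite dimensions. There both constants are finite and only their size matters. We therefore put
\[
\Gamma_p(d)=\sup\Big\{\big(A_p(X)/T_p(X)\big)^{p'}:\ 1\le\dim X\le d\Big\}.
\]
The power $p'$ turns the constants into numbers of steps. Indeed, \eqref{azuma} shows that for a martingale of length $h$,
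\begin{equation}\label{speed}
\|f_j-f_{j-1}\|\le1\ \text{ and }\ \|f_h-f_0\|\ge\delta h\ \text{ a.s.}\quad\Longrightarrow\quad A_p(X)^{p'}\ge\delta^{p'}h .
\end{equation}

The estimates supplied by the classical theory are far apart. John's theorem leads to $\Gamma_p(d)\le C_pd$. The non-reflexive spaces of type $2$ of James \cite{Ja} and of Pisier and Xu \cite{PX} contain martingales as in \eqref{speed} in subspaces of dimension $2^h$, whence $\Gamma_p(d)\ge c_p\log d$. In this lower bound one space of type $2$ serves for all $p$. Two questions arise.
\begin{itemize}
\item How much worse than Hoeffding's inequality can Azuma's inequality be in dimension $d$?
\item Do spaces of type $2$ account for the gap for every $p$, or is it larger when $p<2$?
\end{itemize}
Our main theorem concerns $p<2$.

\begin{thm}\label{main}
Let $1<p<2$, $\alpha=\frac1p-\frac12$ and
\[
\lambda_p=\Big(2-\log_8\frac{3}{1+2^{1-\alpha}}\Big)^{-1}>\frac12+\frac\alpha{20}.
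\]
For every $d\ge2$ there are a normed space $X$ with $\dim X\le d$ and $T_p(X)\le C(\log d)^{1/p'}$, an integer $h\ge cd^{\lambda_p}$, and an $X$-valued dyadic martingale with $\|f_j-f_{j-1}\|\le1$ and $\|f_h-f_0\|\ge ch$ everywhere. Moreover,
\[
c_p\,d^{\frac12+\frac\alpha{20}}\le\Gamma_p(d)\le C_p\,d^{\frac12+\alpha}.
\]
\end{thm}

The next theorem explains the role of the exponent $\frac12$. Its first assertion is the square-root law of the title. Its second settles the first question for $p=2$.

\begin{thm}\label{two}
Let $d\ge2$. If $1\le\dim X\le d$ and $1<p\le2$, then $A_p(X)\le C\big(T_2(X)\sqrt d\big)^{1/p'}$. Moreover,
\[
c\sqrt{d/\log d}\le\Gamma_2(d)\le C\sqrt{d/\log d}.
\]
\end{thm}

So a martingale in a space with bounded type $2$ constant can keep a constant speed for only $O(\sqrt d)$ steps. For each $1<p<2$, a space whose type $p$ constant is merely logarithmic can do better by a power of $d$, and the excess in the exponent of $\Gamma_p(d)$ is comparable to $2-p$.

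The natural way to place a long martingale in a small space is a random projection \cite{JL}, as is done for the approximate rank of matrices \cite{ALSV}. This uses about $h^2$ dimensions for $h$ steps, and we follow this route for $p=2$. For $p<2$ we start from a model of dimension $h^2$ whose increments consist of matrices with a single nonzero column. A permutation of the entries that exchanges some binary digits of the row and column indices preserves the Euclidean norm of such a matrix, but makes it nearly invisible to all rank one sign matrices. We add up the images of an increment under a large group of such permutations. The sum lies in the small subspace of invariant vectors, and the added terms are negligible in a norm of type $p$. This device was suggested by coded caching \cite{MN}, by the dense Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS}, and by the use of the swap operator in quantum data hiding \cite{EW}. No result of those papers is needed.

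Section 2 collects tools from probability and from Banach space theory. Section 3 contains the construction for $p<2$. In Section 4 we prove the upper bounds of both theorems, and then the lower bound for $p=2$.

All spaces are real. The letters $c,C$ denote positive universal constants which may change from line to line, and $c_p,C_p$ may depend on $p$. Euclidean and Hilbert--Schmidt norms are written $|\cdot|$, and $\preceq$ is the order on symmetric matrices. The $g_i$ are independent standard Gaussian variables. A dyadic martingale has increments $\eps_jx_j$, where $x_j$ is a function of $\eps_1,\dots,\eps_{j-1}$.

\section{Preliminaries}

\subsection{Tools from probability theory}

The following facts can be found in \cite{LT}. The first and second moments of a seminorm of a Gaussian or Rademacher sum are equivalent. For a centered Gaussian vector these moments increase with the covariance. We have $\E\|\sum g_ix_i\|^2\le T_2(X)^2\sum\|x_i\|^2$, and Gaussian averages dominate Rademacher averages up to a universal factor. If $F_1,\dots,F_N$ are $b$-Lipschitz functions of a standard Gaussian vector, then $\Pb\{F_i-\E F_i>t\}\le e^{-t^2/2b^2}$ and
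\begin{equation}\label{max}
\E\max_iF_i\le\max_i\E F_i+b\sqrt{2\log N}.
\end{equation}
In particular $T_2(\ell_\infty^N(\ell_2))\le C\sqrt{\log N}$ for $N\ge2$. We also need two inequalities of Talagrand.

\begin{thm}[{\cite[Theorem 4.7]{LT}}]\label{rad}
Let $\Xi=\sum_i\eps_ix_i$ be a Rademacher sum in a Hilbert space, with $\sum_i\langle\theta,x_i\rangle^2\le\sigma^2$ for all unit vectors $\theta$. Then
\[
\Pb\{|\Xi|>2(\E|\Xi|^2)^{1/2}+t\}\le4e^{-t^2/8\sigma^2},\qquad t>0.
\]
\end{thm}

\begin{thm}[\cite{Ta}]\label{transport}
If a probability measure $\mu$ on $\R^n$ has relative entropy $D$ with respect to the standard Gaussian measure, then there is a coupling $(\xi,\xi')$ of the two measures with $\E|\xi-\xi'|^2\le2D$.
\end{thm}

\subsection{Tools from Banach space theory}

Let $\dim X\le d$. John's theorem gives $T_2(X)\le\sqrt d$. By a theorem of Tomczak-Jaegermann \cite{TJ}, $T_2(X)$ is attained on $d$ vectors up to a universal factor. H\"older's inequality then gives
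\begin{equation}\label{TJ}
T_2(X)\le Cd^{\frac1p-\frac12}T_p(X).
\end{equation}
The unit ball of an $m$-dimensional normed space contains a $\frac12$-net of at most $5^m$ points. A seminorm bounded by $t$ on the net is bounded by $2t$ on the ball.

The first lemma is a standard case of Lions--Peetre interpolation.

\begin{lem}\label{interp}
Let $1<p<2$. Let $\|\cdot\|_-\le\|\cdot\|_+$ be a seminorm and a norm on a finite-dimensional space, the latter with type $2$ constant $T$. There is a seminorm $\|\cdot\|$ with type $p$ constant at most $T^{2/p'}$ such that
\[
\tfrac12\|u\|_-\le\|u\|\le\|u\|_-^{2/p-1}\,\|u\|_+^{2/p'}.
\]
\end{lem}
\begin{proof}
Put
\[
\|u\|^p=(p-1)(2-p)\int_0^\infty\inf_{u=u'+u''}\big(t\|u'\|_-+t^2\|u''\|_+^2\big)\frac{dt}{t^{p+1}}.
\]
The right side is even, convex and $p$-homogeneous in $u$, so $\|\cdot\|$ is a seminorm. Both estimates follow from the identity
\[
(p-1)(2-p)\int_0^\infty\min(ta,t^2b^2)\,t^{-p-1}dt=a^{2-p}b^{2p-2}.
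\]
For the lower one, note that $\|u'\|_-$ or $\|u''\|_+$ is at least $\frac12\|u\|_-$. Finally, for $u=\sum\eps_iu_i$ the expectation of the infimum is at most $\sum_i\inf(t\|u_i'\|_-+T^2t^2\|u_i''\|_+^2)$. The substitution $t'=T^2t$ gives $\E\|u\|^p\le T^{2p-2}\sum_i\|u_i\|^p$.
\end{proof}

An \emph{$m$-chain} in a totally ordered set is a sequence $\ell_1\le\ell_1'<\ell_2\le\ell_2'<\dots<\ell_m\le\ell_m'$. The next lemma is our source of norms of type $2$. Its bound does not depend on the number of operators, which will be exponentially large. The partition argument is in the spirit of \cite{PX}.

\begin{lem}\label{chain}
Let $(U,\|\cdot\|_0)$ be a finite-dimensional normed space with type $2$ constant $T_0$. Let $J_\ell$ be linear maps from $U$ to a Hilbert space, indexed by a finite totally ordered set, and let $m\ge2$. Suppose that
\begin{equation}\label{hyp}
\sum_{i=1}^m|J_{\ell_i'}u-J_{\ell_i}u|\le m\|u\|_0
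\end{equation}
for all $u\in U$ and all $m$-chains. Then the norm $\|u\|=\|u\|_0+\max_\ell|J_\ell u|$ has type $2$ constant at most $C(T_0+\sqrt{\log m})$.
\end{lem}
\begin{proof}
Let $G=\sum g_iu_i$ with $\sum\|u_i\|^2\le1$, so that $\E\|G\|_0\le T_0$. For an interval $I$ of indices put
\[
o(I)=\E\max_{\ell\in I}|J_\ell G-J_{\min I}G|.
\]
By \eqref{hyp}, there cannot be $m$ disjoint intervals with $o(I)>T_0$. Going from left to right, cut off the shortest interval with $o(I)>T_0$ for as long as there is one, and separate its right endpoint from it. Together with the remainder, this gives a partition into at most $2m$ intervals with $o(I)\le T_0$.

For each of them, $\max_{\ell\in I}|J_\ell G|$ is a $1$-Lipschitz function of $(g_i)$ with mean at most $T_0+1$. Now \eqref{max} yields $\E\|G\|\le2T_0+1+\sqrt{2\log 2m}$.
\end{proof}

Our index sets will be the leaves of a tree in lexicographic order. The leaves below an edge $e$ form an interval, so the indicator $\mathbf 1_e$ of this set satisfies, for every chain,
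\begin{equation}\label{edge}
\sum_i|\mathbf 1_e(\ell_i')-\mathbf 1_e(\ell_i)|\le2.
\end{equation}
In the binary tree with leaves $\omega\in\{\pm1\}^k$, the internal nodes are the prefixes $\omega_{<j}=(\omega_1,\dots,\omega_{j-1})$ with $1\le j\le k$. We call $j=j(v)$ the level of such a node $v$. The Haar function of $v$ is $\chi_v(\omega)=\omega_j$ if $\omega_{<j}=v$, and $\chi_v(\omega)=0$ otherwise. It has total variation at most $4$. At a given leaf, exactly one Haar function of each level is nonzero.

\section{Long martingales in spaces of type $p<2$}

Fix an integer $L\ge1$ and put
\[
s=2^L,\qquad n=4^L,\qquad h=ns=8^L.
\]
The $h$ steps of the martingale will be divided into $n$ blocks of length $s$. An inner labelling will encode the past within the current block, and an outer labelling will encode the preceding blocks. We first describe the permutations used in the dimension reduction, because the outer labels have to be adapted to them.

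Let $E$ be the space of $n\times s$ matrices. Index the rows by $(\{0,1\}^2)^L$ and the columns by $\{0,1\}^L$, which we also identify with $\{1,\dots,s\}$. A cell is then a sequence of $L$ triples of bits, and the third bit of each triple belongs to the column index. An element $\tau\in\Z_3^L$ permutes the cells by rotating the $i$-th triple cyclically $\tau_i$ times. Let $\pi_\tau$ be the resulting isometry of $E$, and let $|\tau|$ be the number of nonzero coordinates of $\tau$.

For $b\in\R^n$, let $b\otimes e_j$ be the matrix with $j$-th column $b$ and all other columns zero. A nontrivial rotation of a triple moves the fixed column bit into the row index, and moves a free bit into the column index. Therefore:
\begin{equation}\label{shape}
\begin{gathered}
\pi_\tau(b\otimes e_j)\text{ is supported on a submatrix with }n2^{-|\tau|}\text{ rows and }2^{|\tau|}\text{ columns,}\\
\text{in which each entry of $b$ occurs once.}
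\end{gathered}
\end{equation}

\begin{lem}\label{good}
Let $\mathcal G$ be the set of $b\in\{\pm1\}^n$ such that
\begin{equation}\label{flat}
|\pi_\tau(b\otimes e_j)z|\le10\sqrt n\qquad\text{for all }\tau,\ j\text{ and }z\in\{\pm1\}^s.
\end{equation}
Then $|\mathcal G|\ge2^{n-1}$, and a uniformly distributed $b\in\mathcal G$ satisfies $\E e^{\langle b,w\rangle}\le e^{|w|^2}$ for all $w\in\R^n$.
\end{lem}
\begin{proof}
Let $b$ be uniform on $\{\pm1\}^n$. By \eqref{shape}, $\Xi=\pi_\tau(b\otimes e_j)z$ is a Rademacher sum with $\E|\Xi|^2=n$, to which Theorem \ref{rad} applies with $\sigma^2=2^{|\tau|}\le s$. Since $n=s^2$, we get $\Pb\{|\Xi|>10\sqrt n\}\le4e^{-8s}$. There are at most $s^32^s$ triples $(\tau,j,z)$, and $4s^32^se^{-8s}\le\frac12$. This proves the first claim.

The set $\mathcal G$ is symmetric. So for $b$ uniform on $\mathcal G$,
\[
\E e^{\langle b,w\rangle}=1+\E(\cosh\langle b,w\rangle-1)\le1+2(e^{|w|^2/2}-1)\le e^{|w|^2}.\qedhere
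\]
\end{proof}

An \emph{inner labelling} assigns signs $\zeta_1(v),\dots,\zeta_s(v)$ to each internal node $v$ of the binary tree of depth $s$. For $\omega\in\{\pm1\}^s$ and $u=(u_r)_{r\le s}\in E^s$ put
\[
z_r(\omega)=\big(\omega_j\zeta_r(\omega_{<j})\big)_{j\le s}\in\{\pm1\}^s,\qquad
J_\omega u=\big(u_rz_r(\omega)\big)_{r\le s}\in\R^h,
\]
\[
\rho(u)=\sqrt s\,\max_r|u_r|+\max_\omega|J_\omega u|.
\]

Next write $\ell\in\{\pm1\}^h$ as $(\omega^1,\dots,\omega^n)$ with $\omega^\beta\in\{\pm1\}^s$, and view it as a leaf of the $2^s$-ary tree of depth $n$. An \emph{outer labelling} assigns a vector $a(v)=(a_r(v))_{r\le s}\in\mathcal G^s\subset\R^h$ to each internal node $v$ of this tree. Let $U=(E^s)^n$, a space of dimension $h^2$. For $u=(u^\beta)_{\beta\le n}\in U$ define
\[
y_\ell(u)=\sum_{\beta=1}^n\big\langle a(\omega^{<\beta}),J_{\omega^\beta}u^\beta\big\rangle,
\]
\[
\|u\|_-=\max_\ell|y_\ell(u)|,\qquad
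\|u\|_+=\|u\|_-+\sqrt h\Big(\sum_\beta\rho(u^\beta)^2\Big)^{1/2}.
\]

\begin{lem}\label{labels}
The labellings can be chosen so that $\|\cdot\|_+$ has type $2$ constant at most $C\sqrt{\log h}$.
\end{lem}
\begin{proof}
{\bf Step I.} Choose the $\zeta_r(v)$ to be independent random signs, and let $m=\dim E^s$. Fix $u\in E^s$ with $\max_r|u_r|\le1$ and an $m$-chain $(\ell_i,\ell_i')$ in $\{\pm1\}^s$. The numbers $\mu_{iv}=\chi_v(\ell_i')-\chi_v(\ell_i)$ satisfy
\[
\sum_i|\mu_{iv}|\le4,\qquad\sum_{v:\,j(v)=j}|\mu_{iv}|\le2 .
\]
The vector $\Xi=(J_{\ell_i'}u-J_{\ell_i}u)_{i\le m}$ is a Rademacher sum whose $(i,r)$ component is $\sum_v\zeta_r(v)\mu_{iv}u_re_{j(v)}$. Hence $\E|\Xi|^2\le4m\sum_r|u_r|^2\le4ms$. For a unit vector $(\theta_{ir})$ with $\theta_{ir}\in\R^n$, the Cauchy--Schwarz inequality gives
\[
\sum_{v,r}\Big(\sum_i\mu_{iv}\langle\theta_{ir},u_re_{j(v)}\rangle\Big)^2
\le8\sum_{i,r,j}\langle\theta_{ir},u_re_j\rangle^2\le8 .
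\]
Apply Theorem \ref{rad} with $t=C\sqrt{ms}$, and take a union bound over at most $4^{sm}$ chains and a net of at most $5^m$ points. We obtain a labelling for which $|\Xi|\le C\sqrt{ms}\max_r|u_r|$ for all $u$ and all chains. Then \eqref{hyp} holds with $\|u\|_0=C\sqrt s\max_r|u_r|$. By Lemma \ref{chain}, $\rho$ has type $2$ constant at most $C\sqrt{\log h}$. The same bound holds for the $\ell_2$-sum $(\sum_\beta\rho(u^\beta)^2)^{1/2}$.

{\bf Step II.} Fix this inner labelling. Choose the $a(v)$ independently and uniformly in $\mathcal G^s$, and now let $m=\dim U$. Fix $u\in U$ with $\sum_\beta\rho(u^\beta)^2\le1$, an $m$-chain in $\{\pm1\}^h$ and signs $\theta_1,\dots,\theta_m$. Let $\mathcal S$ be the subtree formed by the paths from the root to the leaves of the chain. Then
\[
\sum_i\theta_i\big(y_{\ell_i'}(u)-y_{\ell_i}(u)\big)=\sum_e\langle a(v_e),w_e\rangle .
\]
Here $e$ runs over the edges of $\mathcal S$, $v_e$ is the endpoint of $e$ nearer to the root, and the vectors $w_e$ are not random. By \eqref{edge}, $|w_e|\le2\rho(u^\beta)$ if $e$ has level $\beta$. There are at most $2m$ edges of each level, so $\sum_e|w_e|^2\le8m$.

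Since $\mathcal S$ has at most $2m$ leaves, at most $4m$ of its edges start at a node with two or more children in $\mathcal S$. Each of them contributes at most $2\sqrt h$, because $|a(v)|=\sqrt h$. The other edges carry independent labels. By Lemma \ref{good}, their total contribution exceeds $t$ with probability at most $e^{-t^2/32m}$.

Take $t=12m\sqrt h$. There are at most $4^{hm}2^m5^m<e^{4hm}$ choices of a chain, signs and a point of a net. So for some labelling \eqref{hyp} holds for the functionals $y_\ell$, with $\|u\|_0=40\sqrt h(\sum_\beta\rho(u^\beta)^2)^{1/2}$. A second application of Lemma \ref{chain} finishes the proof.
\end{proof}

It remains to choose the group over which we average. We use a random linear code, as in the Gilbert--Varshamov argument. Put
\[
\kappa=\kappa(\alpha)=\log_8\frac3{1+2^{1-\alpha}}.
\]
This function is concave, with $\kappa(0)=0$ and $\kappa(\frac12)>0.104$. Hence $\kappa>\alpha/5$ for $0<\alpha<\frac12$, and $\lambda_p=1/(2-\kappa)>\frac12+\frac\alpha{20}$.

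\begin{lem}\label{code}
There is a subgroup $\mathcal K$ of $\Z_3^L$ such that
\begin{equation}\label{enum}
\sum_{\tau\in\mathcal K\setminus\{0\}}2^{-\alpha|\tau|}\le\frac1{20}
\end{equation}
and the operator $\sum_{\tau\in\mathcal K}\pi_\tau$ on $E$ has rank at most $120h^{1-\kappa}$.
\end{lem}
\begin{proof}
Let $k$ be the least integer with $3^k\ge20(1+2^{1-\alpha})^L$. The kernel of a uniformly random linear map $\Z_3^L\to\Z_3^k$ contains each nonzero $\tau$ with probability $3^{-k}$. Since $\sum_\tau2^{-\alpha|\tau|}=(1+2^{1-\alpha})^L$, some kernel $\mathcal K$ satisfies \eqref{enum}. Its size is at least $3^{L-k}\ge h^\kappa/60$.

The rank in question is the number of orbits of $\mathcal K$ on the cells. A nontrivial rotation fixes two of the eight triples, so $\tau$ fixes $h4^{-|\tau|}$ cells. By Burnside's lemma and \eqref{enum}, the number of orbits is $|\mathcal K|^{-1}\sum_{\tau\in\mathcal K}h4^{-|\tau|}\le2h/|\mathcal K|$.
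\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: the construction and the lower bound]
Fix labellings as in Lemma \ref{labels}. Let $\|\cdot\|$ be the seminorm on $U$ given by Lemma \ref{interp}. Its type $p$ constant is at most $C(\log h)^{1/p'}$.

{\bf Step I.} We define a martingale in $U$. Let $\ell=(\eps_1,\dots,\eps_h)=(\omega^1,\dots,\omega^n)$ be uniformly distributed. For $t=(\beta-1)s+j$ with $1\le j\le s$, let $x_t\in U$ vanish outside its $\beta$-th component, and put
\[
(x_t)^\beta_r=\frac1h\,\zeta_r(\omega^\beta_{<j})\;a_r(\omega^{<\beta})\otimes e_j,\qquad r\le s.
\]
Then $x_t$ depends only on $\eps_1,\dots,\eps_{t-1}$. Also $J_{\omega^\beta}x_t^\beta=\eps_t\,a(\omega^{<\beta})/h$, and so
\begin{equation}\label{pair}
y_\ell(x_t)=\eps_t.
\end{equation}

{\bf Step II.} Let $\pi_\tau$ act on $U$ by acting on each of its $h$ matrices, and let $u=\pi_\tau x_t$. Each matrix $u_r^\beta$ has Hilbert--Schmidt norm $\sqrt n/h$. By \eqref{flat} and \eqref{shape}, for every sign vector $z$ the vector $u_r^\beta z$ has length at most $10\sqrt n/h$, and it has at most $n2^{-|\tau|}$ nonzero coordinates. Hence, for every $\omega$, the vector $J_\omega u^\beta$ has length at most $10/\sqrt h$ and at most $h2^{-|\tau|}$ nonzero coordinates. Its inner product with any sign vector is therefore at most $10\cdot2^{-|\tau|/2}$ in absolute value. This shows that
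\begin{equation}\label{cross}
\|\pi_\tau x_t\|_-\le10\cdot2^{-|\tau|/2},\qquad\|\pi_\tau x_t\|_+\le21 .
\end{equation}
Since $\frac2p-1=2\alpha$, Lemma \ref{interp} gives $\|\pi_\tau x_t\|\le21\cdot2^{-\alpha|\tau|}$. The decay in $|\tau|$ is what we gain from $p<2$.

{\bf Step III.} Let $\Pi=\sum_{\tau\in\mathcal K}\pi_\tau$, with $\mathcal K$ from Lemma \ref{code}, and consider the dyadic martingale $f_k=\sum_{t\le k}\eps_t\Pi x_t$. By Step II and \eqref{enum}, $\|\Pi x_t\|\le23$. By \eqref{pair}, \eqref{cross} and \eqref{enum},
\[
\eps_t\,y_\ell(\Pi x_t)\ge1-10\sum_{\tau\in\mathcal K\setminus\{0\}}2^{-|\tau|/2}\ge\frac12 .
\]
Thus $\|f_h\|\ge\frac12y_\ell(f_h)\ge h/4$ everywhere. Let $X$ be the range of $\Pi$ modulo the vectors of seminorm zero. Then $\dim X\le120h^{2-\kappa}$, and $f/23$ is a martingale of the required kind in $X$.

Given $d$, take the largest $L$ with $120\cdot8^{L(2-\kappa)}\le d$. Then $cd^{\lambda_p}\le h\le d$. If there is no such $L\ge1$, take $X=\R$ and $h=1$. Finally \eqref{speed} gives
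\[
\Gamma_p(d)\ge c_p\,d^{\lambda_p}/\log d\ge c_p\,d^{\frac12+\frac\alpha{20}}.\qedhere
\]
\end{proof}

\section{The square-root law and the exact order for $p=2$}

\subsection{Upper bounds}

It is convenient to work in continuous time. For a nonzero finite-dimensional space $X$ put
\[
B(X)=\sup\E\Big\|\int_0^1\phi_t\,dW_t\Big\|\ge\sqrt{2/\pi},
\]
where $W$ is a real Brownian motion and $\phi$ runs over the progressively measurable processes with $\|\phi_t\|\le1$. We return to discrete martingales by means of an extremal function, as in Pisier's renorming theorem \cite{Pis}.

\begin{lem}\label{bellman}
$A_p(X)\le12B(X)^{2/p'}$ for $1<p\le2$.
\end{lem}
\begin{proof}
Write $B=B(X)$, and let $F_t(x)=\sup_\phi\E\|x+\int_0^t\phi\,dW\|$. This function is nondecreasing in $t$, convex and $1$-Lipschitz in $x$, and satisfies $\|x\|\le F_t(x)\le\|x\|+B\sqrt t$. For $\|y\|\le1$ we have
\[
\E F_t(x+W_\delta y)\le F_{t+\delta}(x).
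\]
To see this, use $\phi=y$ up to time $\delta$ and a nearly optimal process afterwards. By the Lipschitz property, the latter can be selected from a countable family.

Thus $F=\int_0^1F_t\,dt$ satisfies $\E F(x+W_\delta y)-F(x)\le\delta B\sqrt{1+\delta}$. Mollifications of $F$ inherit this inequality. Letting $\delta\to0$ bounds their second derivatives in the direction $y$ by $2B$. Hence $F(x+y)+F(x-y)-2F(x)\le2B\|y\|^2$ for all $x,y$. Being convex and $1$-Lipschitz, $F$ is therefore differentiable, and
\[
F(x+y)-F(x)-F'(x)y\le2\min(B\|y\|^2,\|y\|)\le2B^{p-1}\|y\|^p .
\]

Let $f$ be as in \eqref{azuma}, with $f_0=0$. Sum the last inequality along $\eta f$, where $\eta=B^{2/p-1}$, and use $\|x\|\le F(x)\le\|x\|+B$. We get
\[
\|f_k\|\le3B^{2/p'}+\sum_{j\le k}F'(\eta f_{j-1})(f_j-f_{j-1}).
\]
Theorem \ref{HA} applies to the sum, since $\sum w_j^2\le1$. Let $A=12B^{2/p'}\ge9$. For $r\ge A/2$ we obtain $\Pb\{f^*\ge r\}\le e^{-r^2/8}\le e^{-(r/A)^p}$. For $r<A/2$ the right side of \eqref{azuma} exceeds $1$.
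\end{proof}

The logarithm in Theorem \ref{two} comes from the fact that type $2$ forces some cotype. The following quantitative form is essentially due to K\"onig and Tzafriri \cite{KT}.

\begin{lem}\label{KT}
Let $T=T_2(X)$, and let $q_m$ be the least constant with $\frac1m\sum_i\|z_i\|^2\le q_m^2\,\E\|\sum_i\eps_iz_i\|^2$ for all $z_1,\dots,z_m\in X$. Then $q_m\le2m^{-1/(5T^2)}$.
\end{lem}
\begin{proof}
Averaging over subsets shows that $q_m$ is nonincreasing, with $q_1=1$. Grouping the vectors into blocks shows that $q_{mm'}\le q_mq_{m'}$.

Index $2^k$ vectors by $\theta\in\{\pm1\}^k$ and put $u_j=\sum_\theta\theta_j\eps_\theta z_\theta$. For $\eta\in\{\pm1\}^k$, the coefficient of $\eps_\eta z_\eta$ in $\sum_j\eta_ju_j$ is $k$, so $\E\|\sum_j\eta_ju_j\|^2\ge k^2\|z_\eta\|^2$. The average of the left side over $\eta$ is at most $T^2k\,\E\|\sum_\theta\eps_\theta z_\theta\|^2$. Hence $q_{2^k}\le T/\sqrt k$. Taking $k=\lceil4T^2\rceil\le5T^2$, we get $q_{2^{kj}}\le2^{-j}$ for all $j$, and the claim follows.
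\end{proof}

The next proposition rests on the matrix self-normalization used in least squares estimation (see \cite{PLS}). Without the gain from Lemma \ref{KT} it yields the power $d^{1/4}$, which is familiar from randomized smoothing \cite{DBW}.

\begin{prop}\label{upper}
If $1\le\dim X\le d$ and $T=T_2(X)$, then for every integer $m\ge1$,
\[
B(X)\le\sqrt{d/m}+7\,T\,m^{\frac12-\frac1{5T^2}}.
\]
\end{prop}
\begin{proof}
Let $M=\int_0^1\phi\,dW$ with $\|\phi_t\|\le1$, and let $V_t=\int_0^t\phi_r\phi_r^\top dr$. After passing to a subspace, we may choose coordinates in which $\E V_1=I/m$. By Carath\'eodory's theorem, $I/m$ is a convex combination of matrices $xx^\top$ with $\|x\|\le1$. So a standard Gaussian vector $G$ satisfies $\E\|G\|^2\le mT^2$.

{\bf Step I.} Put $N_t=\int_0^t(I+V_r)^{-1}\phi_r\,dW_r$. Its quadratic variation matrix is $\langle N\rangle_t=I-(I+V_t)^{-1}$. This is dominated by both $I$ and $V_t$, so
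\begin{equation}\label{bracket}
\langle N\rangle_1\preceq I,\qquad\E\langle N\rangle_1\preceq I/m .
\end{equation}
Integration by parts gives
\[
M-N_1=\int_0^1V_t\,dN_t=\int_0^1\phi_t\,\langle\phi_t,N_1-N_t\rangle\,dt .
\]
We have $\E\langle\phi_t,N_1-N_t\rangle^2\le\E|\phi_t|^2$ by \eqref{bracket}, and $\int_0^1\E|\phi_t|^2dt\le d/m$. Therefore $\E\|M-N_1\|\le\sqrt{d/m}$.

{\bf Step II.} Let $Y$ be a measurable norming functional of $N_1$, and put $Q=\E N_1Y^\top$. By polar decomposition there is an orthogonal matrix $O$ with $OQ\succeq0$ and $\tr OQ\ge\tr Q=\E\|N_1\|$. Let $(N^i,Y^i)$, $i\le m$, be independent copies of $(ON,Y)$. They still satisfy \eqref{bracket}.

Starting from $S_0=0$, let $P_i$ be the spectral projection of $S_{i-1}$ for the interval $[0,2]$, and put
\[
S_i=S_{i-1}+P_i\langle N^i\rangle_1P_i .
\]
Considering the range and the kernel of $P_i$ separately, we see by induction that $S_i\preceq3I$. Since $P_i$ is independent of $(N^i,Y^i)$, we also have $\E S_i\preceq I$. As $I-P_i\preceq\frac12S_{i-1}$, it follows that $\E P_i\succeq\frac12I$. Consequently
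\begin{equation}\label{half}
\E\|P_iN_1^i\|\ge\E\langle Y^i,P_iN_1^i\rangle=\tr\big((\E P_i)OQ\big)\ge\tfrac12\E\|N_1\| .
\end{equation}

For fixed signs, $Z=\sum_i\eps_iP_iN_1^i$ is the terminal value of the continuous martingale obtained by running the $m$ pieces one after another. Its quadratic variation is $S_m$. We use a known comparison (see \cite{EL}). For every $\theta$ we have $\E\exp(\mathrm i\langle\theta,Z\rangle+\frac12\langle S_m\theta,\theta\rangle)=1$. So if $G$ is independent of the rest, then $Z+(3I-S_m)^{1/2}G$ has the law of $\sqrt3G$. Jensen's inequality gives $\E\|Z\|^2\le3mT^2$.

Together with \eqref{half} and the definition of $q_m$, this yields $\frac12\E\|N_1\|\le q_mT\sqrt{3m}$. Lemma \ref{KT} and Step I complete the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{two}]
The choice $m=\lceil\sqrt d/T\rceil\le2\sqrt d/T$ gives $B(X)^2\le CT\sqrt d$. With Lemma \ref{bellman}, this is the first assertion of Theorem \ref{two}. Combining it with \eqref{TJ} and $T_p(X)\ge1$, we obtain $\Gamma_p(d)\le C_pd^{1/2+\alpha}$.

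For $p=2$ put $D=\sqrt{d/\log d}\ge d^{1/4}$ and $x=T^{-2}\log d$, and take $m=\lceil xD\rceil$. Then $\sqrt{d/m}\le T\sqrt D$. If $x\le1$, then $\sqrt m\le\sqrt{2D}$. If $x>1$, then $d^{1/4}\le m\le2xD$, and
\[
m^{\frac12-\frac1{5T^2}}\le\sqrt{2xD}\,e^{-x/20}\le C\sqrt D .
\]
In both cases $A_2(X)\le12B(X)\le CT\sqrt D$.
\end{proof}

\subsection{The lower bound for $p=2$}

Here we use a Gaussian projection. To lose no logarithm, we need to control all weighted Gaussian sums of its columns at once.

\begin{lem}\label{columns}
Let $\nu\le b|\cdot|$ be a seminorm on a finite-dimensional Euclidean space. Let $N=2^h-1$, and let $w_1,\dots,w_N$ be independent standard Gaussian vectors. Then
\[
\E_w\sup_{|t|\le1}\E_g\,\nu\Big(\sum_ig_it_iw_i\Big)\le C\big(\E\nu(w_1)+b\sqrt h\big).
\]
\end{lem}
\begin{proof}
Let $I_k=\{2^k,\dots,2^{k+1}-1\}$ for $0\le k<h$. Call $\beta\in\R^N$ a \emph{profile} if $\beta_i=(n_k/(h2^k))^{1/2}$ on $I_k$, where the $n_k$ are nonnegative integers with $\sum n_k\le3h$. There are at most $16^h$ profiles, and each has $|\beta|^2\le3$.

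If $|t|\le1$, the decreasing rearrangement $t^*$ of $(|t_i|)$ satisfies $\sum_k2^k(t^*_{2^k})^2\le2$. It is therefore dominated by the profile with $n_k=\lceil h2^k(t^*_{2^k})^2\rceil$. So the supremum is at most $\max_\beta F_\beta$, where
\[
F_\beta=\max_\sigma\E_g\,\nu\Big(\sum_ig_i\beta_iw_{\sigma(i)}\Big)
\]
and $\sigma$ runs over all permutations. Each $F_\beta$ is $\sqrt3b$-Lipschitz in $w$. By \eqref{max}, it suffices to bound $\E F_\beta$ for a fixed $\beta$.

Let $\sigma$ be the first maximizing permutation, and let $\xi_k=(w_{\sigma(i)})_{i\in I_k}$. Summing over the possible values of $\sigma$ on $I_0\cup\dots\cup I_k$, we see that $(\xi_0,\dots,\xi_k)$ has density at most $N^{2^{k+1}}$ with respect to the standard Gaussian measure. By the chain rule, the conditional law of $\xi_k$ given $\xi_0,\dots,\xi_{k-1}$ has expected relative entropy at most $2^{k+1}h$.

Apply Theorem \ref{transport} successively to these conditional laws. We get a coupling with independent standard Gaussian blocks $\xi_k'=(w_i')_{i\in I_k}$ such that $\E|\xi_k-\xi_k'|^2\le2^{k+2}h$. Hence
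\[
\E F_\beta\le\E\nu\Big(\sum_ig_i\beta_iw_i'\Big)+b\Big(\sum_k4n_k\Big)^{1/2}\le\sqrt3\,\E\nu(w_1)+b\sqrt{12h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{two}]
Let $h$ be larger than a suitable universal constant, and let $V$ be the set of the $2^h-1$ internal nodes of the binary tree of depth $h$. For a leaf $\ell$ put $\chi(\ell)=(\chi_v(\ell))_{v\in V}$, so that $|\chi(\ell)|=\sqrt h$. For $a\in\R^V$ let $[a]=\max_\ell|\langle\chi(\ell),a\rangle|$. Let $\Phi:\R^V\to\R^{h^2}$ have independent $N(0,h^{-2})$ entries, and let $Z$ be $\R^{h^2}$ with the norm
\[
\|u\|_Z=|u|+[\Phi^\top u].
\]

{\bf Step I.} Consider the vectors $a=\sum_{i\le h}\pm(\chi(\ell_i')-\chi(\ell_i))$ formed from $h$-chains. There are at most $8^{h^2}$ of them. Their entries are at most $4$ in absolute value and their $\ell_1$-norms are at most $2h^2$, so $|a|\le3h$. By Gaussian concentration, with probability at least $\frac34$ we have $|\Phi a|\le4|a|$ for all these vectors and for all $a=e_v$, and also $|\Phi\chi(\ell)|^2\ge h/4$ for all $\ell$.

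On this event Lemma \ref{chain} applies with $m=h$, $J_\ell u=\langle\Phi\chi(\ell),u\rangle$ and $\|u\|_0=12|u|$. Thus
\begin{equation}\label{Z}
T_2(Z)\le C\sqrt{\log h},\qquad\|\Phi\chi(\ell)\|_Z\ge h/4\quad\text{for all }\ell.
\end{equation}

{\bf Step II.} Define a seminorm on $V\times V$ matrices by
\[
\Theta(S)=\sup_{|t|\le1}\E\Big[S\sum_vg_vt_ve_v\Big].
\]
We first bound $\Theta(I)$. For $|t|\le1$ let $\xi_\ell=\sum_vg_vt_v\chi_v(\ell)$. Let $r_\ell\in[0,4]$ be the sum over $v$ of $t_v^2$ times the variation of $\chi_v$ up to $\ell$. Then $\E\xi_\ell^2\le1$ and $\E(\xi_\ell-\xi_{\ell'})^2\le2|r_\ell-r_{\ell'}|$. Comparison with Brownian motion by the Sudakov--Fernique inequality gives $\Theta(I)\le C$.

Let $\Psi$ be an independent copy of $\Phi$. Rotating the pair $(\Phi,\Psi)$ by $\pi/4$ shows that $\Phi^\top\Phi-\Psi^\top\Psi$ has the law of $\Phi^\top\Psi+\Psi^\top\Phi$. By Jensen's inequality,
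\[
\E\,\Theta(\Phi^\top\Phi-I)\le2\,\E\,\Theta(\Phi^\top\Psi).
\]
Given $\Phi$, apply Lemma \ref{columns} to the columns of $h\Psi$, with $\nu(u)=[\Phi^\top u]$ and $b=\max_\ell|\Phi\chi(\ell)|$. By \eqref{max}, $\E_w\nu(w_1)\le Cb\sqrt h$ and $\E b\le C\sqrt h$. Hence $\E\,\Theta(\Phi^\top\Psi)\le C$.

By Markov's inequality we can fix $\Phi$ in the event of Step I with $\Theta(\Phi^\top\Phi)\le C$. Then
\begin{equation}\label{op}
\E\Big\|\sum_vg_vt_v\Phi e_v\Big\|_Z^2\le C|t|^2\qquad\text{for all }t\in\R^V.
\end{equation}
In particular $\|\Phi e_v\|_Z\le C$.

{\bf Step III.} Let $k=\lceil\log h\rceil$, and let $\widetilde\Phi:(\R^V)^k\to Z^k$ be the direct sum of $k$ copies of $\Phi$. Let $X$ be $Z^k$ with the norm
\[
\|u\|=\inf\big\{\|a\|_{\ell_1}+\sqrt k\,\|z\|_{\ell_2^k(Z)}:\ u=\widetilde\Phi a+z\big\}\ \ge\ c\sum_{i\le k}\|u^i\|_Z .
\]
Let $u_j=\widetilde\Phi a_j+z_j$. By the Cauchy--Schwarz inequality, $\sum_ja_ja_j^\top$ is dominated by the diagonal matrix $\sum_j\|a_j\|_{\ell_1}\operatorname{diag}(|a_j(\cdot)|)$, whose trace is $\sum_j\|a_j\|_{\ell_1}^2$. So \eqref{op} and \eqref{Z} give
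\[
\E\Big\|\sum_jg_j\widetilde\Phi a_j\Big\|^2\le Ck\sum_j\|a_j\|_{\ell_1}^2,\qquad
\E\Big\|\sum_jg_jz_j\Big\|^2\le C\log h\sum_jk\|z_j\|_{\ell_2^k(Z)}^2 .
\]
Therefore $T_2(X)^2\le Ck$.

The dyadic martingale with increments $\eps_j\Phi e_{\eps_{<j}}$, $j\le h$, ends at $\Phi\chi(\eps)$. Run it in each of the $k$ copies of $Z$ in turn. The resulting martingale in $X$ has $kh$ increments of norm at most $1$, and by \eqref{Z} its final norm is at least $ckh$. Now \eqref{speed} gives $(A_2(X)/T_2(X))^2\ge ch$.

Since $\dim X=h^2\lceil\log h\rceil$, for large $d$ we may take $h\ge c\sqrt{d/\log d}$. For bounded $d$ take $X=\R$.
\end{proof}

\begin{rem}
We have not determined the exponent of $\Gamma_p(d)$ for $p<2$, and we do not expect either constant in the bounds $\frac12+\frac\alpha{20}$ and $\frac12+\alpha$ to be optimal. As $p\to1$, our exponent $\lambda_p$ tends to $0.527\ldots$
\end{rem}

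\end{document}
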